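\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\xs}{x^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\step}[1]{\medskip\noindent\textsl{#1}}

\begin{document}

\title{On the Exact Price of Spoofing in Strongly Convex Source Seeking,\\ with Applications to Vehicles and Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle in $\R^n$ must reach the minimizer of an unknown strongly convex cost by measuring its values, while an attacker erases or falsifies the readings part of the time. We determine how much of this any deterministic controller can withstand. The attacker obeys no dwell-time constraint. The vehicle can stop and keep track of its own displacement, and it knows the constants of the cost class and a bound on its initial distance from the minimizer. For costs with Lipschitz gradient, we construct a controller that converges exponentially, down to a noise floor, and loses only $2+\theta$ seconds per second of spoofing, for any $\theta>0$. The constant $2$ is optimal. If the cost may have kinks but grows at most quadratically from its minimizer, the optimal constant is $n+1$, provided the condition number is at least $1+32n^2$. With exact nominal readings and an average activation time budget, these constants give the exact minimum mission time of an arbitrarily fast vehicle. They also reveal a transition for the second class: for duty cycles in $[1/(n+1),1/2)$ the source can still be found, but the best exponential rate is of the order of the inverse burst length, however fast the vehicle moves. For general strongly convex costs with a Lipschitz bound, a deadline can be met with arbitrary accuracy if and only if the attacker holds less than a fraction $1/(n+2)$ of the mission time. The results are applied to nonholonomic vehicles, unknown control directions, and optimization with corrupted evaluations.
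\end{abstract}

\section{Introduction}

Extremum seeking steers a system to the minimizer of a cost that can be measured but is not known \cite{Ariyur,Durr}. Since the measurement is the only link between the controller and its goal, the effect of attacks on it has received growing attention. Lie-bracket schemes with intermittent measurements are studied in \cite{Labar}, and deception of gradient estimates in \cite{Galarza}. The recent work \cite{Teixeira} treats denial of service and shows that interruptions synchronized with the dither can defeat a classical scheme.

Abdelgalil and Poveda \cite{AP} motivate their averaging theory for hybrid systems by asking under what conditions a source-seeking vehicle can complete its mission when its sensor is intermittently lost or spoofed. They give a sufficient condition \cite[Prop.~2]{AP}. If the cost is smooth and strongly convex, spoofing only reverses the sign of the reading, and the modes switch with an average dwell time, then a Lie-bracket controller is practically stable for sufficiently small attack duty cycles. Like the other results above, this concerns one controller and one form of attack. It leaves open what the best controller can achieve against the worst attacker.

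We answer this question for strongly convex costs and for vehicles that can stop and track their own displacement. As in secure estimation \cite{Fawzi}, a majority vote shows that a single value can be recovered when the attacker is active less than half of the time. However, such a vote must outlast the longest burst of the attack, and a mission needs more and more values as its accuracy increases. The issue is whether this multiplicative loss can be avoided. The answer depends on the smoothness of the cost and on the dimension. Our contributions are as follows.

(a) We construct controllers, independent of the attack budget, whose error decays exponentially in $t-D(t)-c'S(t)$ down to a noise floor. Here $D(t)$ and $S(t)$ are the total dropout and spoofing times up to $t$. Any $c'>2$ is attainable for smooth costs, and any $c'>n+1$ for nonsmooth costs with quadratic growth. No deterministic controller improves on these constants, the second when the condition number is at least $1+32n^2$. We call them the \emph{price of spoofing}.

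(b) For these two classes, with price $c$, exact nominal readings, duty cycle $\eta$ and burst allowance $T_\circ$, we identify three regimes. If $\eta<1/c$, the infimum of the times at which every accuracy can be guaranteed is $cT_\circ/(1-c\eta)$. If $1/c\le\eta<1/2$, the best exponential rate is of order $1/T_\circ$, so raising the frequency of the controller cannot make convergence arbitrarily fast. If $\eta\ge1/2$, the source cannot be found.

(c) For strongly convex costs with only a Lipschitz bound, which may have a kink at the minimizer, we show that the transition at $1/(n+1)$ persists. If the attacker may instead spend its budget at any time before a deadline, the critical fraction is $1/(n+2)$.

The closest results outside control concern searching with lies \cite{Pelc}. For binary questions, the critical fraction is $1/3$ under a total budget and $1/2$ under a budget on every prefix \cite{Berlekamp,SW}. In the latter case comparison search stays efficient all the way to $1/2$ \cite{BK}. Our thresholds in (c) take these values when $n=1$, where the intermediate regime is empty. Thresholds governed by the maximum degree occur in graph search \cite{Dereniowski}, and corrupted multidimensional search with linear feedback is studied in \cite{Krishnamurthy}. We know of no earlier sharp thresholds for convex minimization in dimension $n\ge2$.

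The proofs use several known ideas: discarding groups of contradictory votes \cite{BM,MG}, backtracking in noisy search \cite{Feige}, small witnesses of inconsistency \cite{Balcazar}, cutting-plane certificates \cite{NOR}, recovery of subgradients from values \cite{LSV}, and resisting oracles \cite{NY}. The work lies in combining them without losing a constant factor per false reading, using only values, while the vehicle itself converges.

Section \ref{sec:prelim} sets up the model, and Section \ref{sec:example} illustrates the difficulty. The theorems are stated in Section \ref{sec:main}, applied in Section \ref{sec:appl}, and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and for cardinality, $\B$ for the closed unit ball, and $[s]_+=\max\{s,0\}$. A function $J$ is $\mu$-strongly convex if $J(x)-\frac\mu2|x|^2$ is convex. We use \emph{Helly's theorem} \cite[Sec.~21]{Rock}: if finitely many convex subsets of $\R^n$ have empty intersection, then so do some $n+1$ or fewer of them.

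Let $v_0,\dots,v_n$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\ip{v_i}{v_j}=-1/n$ for $i\ne j$. Set
\[
\Phi(x):=\max_j\ip{v_j}{x},\qquad K_i:=\{x:\ip{v_i}{x}>\ip{v_j}{x}\text{ for all }j\neq i\}.
\]
The cones $K_i$ are disjoint. Since the simplex contains $\frac1n\B$, we have $|x|/n\le\Phi(x)\le|x|$.

\subsection{Controllers and Attacks}
A \emph{signal} is a measurable map $y:\R_{\ge0}\to\R\cup\{\varnothing\}$, where $\varnothing$ denotes a missing reading. Positions are measured from the starting point of the vehicle.

\begin{definition}\label{def:controller}\normalfont
A \emph{controller} assigns to each signal $y$ a continuous path $x:\R_{\ge0}\to\R^n$ with $x(0)=0$, in such a way that:
\begin{enumerate}[(i)]
\item the path on $[0,T]$ depends only on the signal on $[0,T)$;
\item for every Borel field $Y:\R_{\ge0}\times\R^n\to\R\cup\{\varnothing\}$, exactly one signal satisfies $y(t)=Y(t,x(t))$ for all $t$, and its restriction to $[0,T)$ depends only on $Y|_{[0,T)\times\R^n}$.
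\end{enumerate}
A \emph{run} consists of a cost $J$, an arbitrary signal $y$, and the resulting path $x$. \QEDB
\end{definition}

Item (ii) says that the closed loop is well posed. No limit is placed on speed or memory, so our impossibility results apply to any vehicle under any well-posed deterministic feedback.

Let $\gamma\ge0$ be a known bound on the nominal measurement error. Along a run, $D(t_1,t_2)$ is the amount of time in $[t_1,t_2]$ at which $y=\varnothing$. Similarly, $S(t_1,t_2)$ is the amount of time at which $y\neq\varnothing$ and $|y-J(x)|>\gamma$. We abbreviate $D(t)=D(0,t)$ and $S(t)=S(0,t)$. Given $\eta\ge0$ and $T_\circ>0$, a run is \emph{admissible} if
\begin{equation}\label{eq:AAT}
S(t_1,t_2)+D(t_1,t_2)\le\eta(t_2-t_1)+T_\circ\qquad\text{for all }t_2\ge t_1\ge0.
\end{equation}
This is the average activation time constraint of \cite{AP}. Unlike \cite{AP}, we restrict neither the false values nor the number of switches.

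\subsection{Costs}
Fix $0<\mu\le L$ and $M,R>0$, and let $\kappa:=L/\mu$. Every cost $J:\R^n\to\R$ is $\mu$-strongly convex and has its minimizer $\xs$ in $R\B$. We consider three classes:
\begin{itemize}
\item $\J_1$: the gradient of $J$ is $L$-Lipschitz. This is the class considered in \cite[Prop.~2]{AP}.
\item $\J_2$: $J(x)-J(\xs)\le\frac L2|x-\xs|^2$ for all $x$. This class contains $\J_1$ and allows kinks away from $\xs$.
\item $\J_3$: $J(x)-\frac\mu2|x|^2$ is $M$-Lipschitz on $X:=[-R,R]^n$. Every cost belongs to $\J_3$ for some $M$.
\end{itemize}
The controller may depend on the class and its constants, but not on $J$.

\section{Motivational Example}\label{sec:example}

The planar vehicle of \cite[Sec.~3]{AP} can be written as
\begin{equation}\label{eq:unicycle}
\dot x=u\,e(t),
\end{equation}
where the unit heading $e(t)$ rotates at a constant rate $\Omega>0$. The controller used there is $u=\eps^{-1}\cos(t/\eps^2+y)$, with $\Omega=1/\eps$. An attacker who can choose $y$ freely can set $u=\eps^{-1}\operatorname{sign}e_1(t)$. A burst of length $T$ then moves the vehicle by $2T/(\pi\eps)+O(1)$. Thus the limit $\eps\to0^+$, which improves the nominal accuracy, makes the effect of each burst unbounded. We shall see that a different controller removes this weakness.

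A second difficulty cannot be removed. Consider the field and the $n+1$ costs
\begin{equation}\label{eq:decoy}
Y(x)=|x|^2+\Phi(x),\qquad J_i(x)=|x|^2+\max_{j\ne i}\ip{v_j}{x}.
\end{equation}
The minimizer of $Y$ is the origin and that of $J_i$ is $v_i/(2n)$, yet $J_i=Y$ outside the cone $K_i$. Suppose that the sensor displays $Y$ for some time. Whatever the vehicle does, it spends at most a fraction $1/(n+1)$ of that time in one of the cones, say $K_i$. If the true cost is $J_i$, the attacker has hidden the source throughout, while falsifying only that fraction of the readings. Our lower bound repeats this construction at every scale. Our upper bound shows, through Helly's theorem, that it is the most efficient attack on $\J_2$.

\section{The Price of Spoofing}\label{sec:main}

The first theorem gives an estimate that is valid at all times and for all signals. The proofs are collected in Section \ref{sec:proofs}.

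\begin{thm}\label{thm:upper}
Let $(\J,c)=(\J_1,2)$ or $(\J_2,n+1)$, and let $c'>c$. There exist $C,\lambda>0$, depending only on $n,\kappa,c'$, with the following property. For every $\eps>0$ and $\gamma\ge0$ there is a controller with speed at most $CR/\eps$ such that every run with $J\in\J$ satisfies
\begin{equation}\label{eq:main}
|x(t)-\xs|\le CR\exp\Big(-\frac\lambda\eps\big[t-D(t)-c'S(t)\big]_+\Big)+C\sqrt{\gamma/\mu}\qquad\text{for all }t\ge0.
\end{equation}
For $\J_1$ and $c'\le4$, one can take $\lambda=(c'-2)^2/(432\,n\kappa)$. \QEDB
\end{thm}

\begin{remark}\normalfont
The controller does not know which readings are false or how many there will be. Any speed limit can be met by choosing $\eps$, and this does not change the coefficients of $D$ and $S$. When $\gamma=0$ there is no residual error. The controller alternates between moving and waiting, and it stores past readings. For $\J_1$ it is a gradient method with backtracking. For $\J_2$ it uses a grid, and its constants are at least exponential in $n$. \QEDB
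\end{remark}

Optimality for $\J_2$ requires enough room for kinks.

\begin{asmp}\label{as:class}\normalfont
Either $(\J,c)=(\J_1,2)$, or $(\J,c)=(\J_2,n+1)$ and $\kappa\ge1+32n^2$. \QEDB
\end{asmp}

\begin{thm}\label{thm:lower}
Let Assumption \ref{as:class} hold. Fix a controller, $h>0$, $d\in[0,1]$, an integer $k\ge1$, and $t\in[0,kh]$. There is a run with $J\in\J$ and no attack after time $kh$ such that
\[
D(ih,(i+1)h)=dh,\qquad S(ih,(i+1)h)\le\frac{(1-d)h}{c}\qquad(0\le i<k),
\]
and $|x(t)-\xs|\ge R(64n)^{-k-1}$. In particular, if $c'<c$ and $\varphi(s)\to0$ as $s\to\infty$, then no controller guarantees $|x(t)-\xs|\le\varphi(t-D(t)-c'S(t))$ for all $t$ and all runs with $J\in\J$. \QEDB
\end{thm}

Together, these theorems describe what is possible under the budget \eqref{eq:AAT}.

\begin{thm}\label{thm:regimes}
Let Assumption \ref{as:class} hold, let $\gamma=0$, and consider admissible runs with $J\in\J$.
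\begin{enumerate}[(a)]
\item Suppose $\eta<1/c$, and let
\[
T_c:=\frac{c\,T_\circ}{1-c\eta}.
\]
For each $T>T_c$ there are $C,\lambda>0$ such that, for every $\eps>0$, some controller guarantees $|x(t)-\xs|\le CRe^{-\lambda[t-T]_+/\eps}$ for all $t$. For each $T\in(0,T_c)$ there is $\nu>0$ such that no controller guarantees $|x(T)-\xs|<\nu$.
\item Suppose $1/c\le\eta<1/2$. Some controller guarantees $|x(t)-\xs|\le CRe^{-\lambda(1-2\eta)t/T_\circ}$ for all $t$, where $C,\lambda>0$ depend only on $n,\kappa$. For every controller and every $t$, some run has $|x(t)-\xs|\ge R(64n)^{-2-t/T_\circ}$.
\item Suppose $\eta\ge1/2$. Every controller has a run with $\limsup_{t\to\infty}|x(t)-\xs|\ge R$. \QEDB
\end{enumerate}
\end{thm}

\begin{remark}\normalfont
Regime (b) is empty for smooth costs and for $n=1$. For nonsmooth costs in the plane it is $1/3\le\eta<1/2$, and as $n$ grows it covers almost all feasible duty cycles. In regime (a) a sufficiently fast vehicle pays for the burst allowance once. In regime (b) every vehicle pays for it again with each digit of accuracy. \QEDB
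\end{remark}

When a kink is allowed at the minimizer, the decoy $Y$ in \eqref{eq:decoy} may itself be the true cost. This additional candidate changes the threshold for a mission with a deadline, but not the location of the transition.

\begin{thm}\label{thm:general}
Consider runs with $J\in\J_3$, and let $R_0:=\min\{R,M/\mu\}$.
\begin{enumerate}[(a)]
\item Fix $T>0$, and suppose that the only constraint on the attack is $S(T)+D(T)\le\eta T$. If $\eta<1/(n+2)$, then for every $\nu>0$ and all sufficiently small $\gamma\ge0$, some controller guarantees $|x(T)-\xs|\le\nu$. If $\eta\ge1/(n+2)$, every controller has a run with $|x(T)-\xs|\ge R_0/(2n)$.
\item Suppose instead that \eqref{eq:AAT} holds. If $\eta<1/(n+1)$, there is a time $T$, depending only on $n,\eta,T_\circ$, such that for every $\nu>0$ and all sufficiently small $\gamma\ge0$, some controller guarantees $|x(t)-\xs|\le\nu$ for all $t\ge T$. If $\eta\ge1/(n+1)$, then for every controller and every $t$, some run has $|x(t)-\xs|\ge R_0(64n)^{-2-t/T_\circ}$. \QEDB
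\end{enumerate}
\end{thm}

\section{Applications to Vehicles and Derivative-Free Optimization}\label{sec:appl}

\subsection{Nonholonomic Source Seeking}
We return to the vehicle of Section \ref{sec:example}, with forward speed $u\in\R$ as its only input.

\begin{prop}\label{prop:unicycle}
Consider \eqref{eq:unicycle} with $\Omega$ known, the initial heading unknown, and $J\in\J_1$. For each $c'>2$ there are $C,\lambda>0$ and a feedback such that \eqref{eq:main} holds with $\eps=1/\Omega$. If $\gamma=0$, exponential convergence along all admissible runs is achievable if and only if $\eta<1/2$. In that case neither the feedback nor the rate depends on $T_\circ$. \QEDB
\end{prop}

For this vehicle, Proposition \ref{prop:unicycle} replaces the unspecified duty cycle in \cite{AP} by the optimal one. It also allows arbitrary false readings and arbitrary switching, and gives exact convergence. The feedback is more elaborate than the one in \cite{AP}, which stores no readings.

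\subsection{Unknown Control Directions}
The price does not increase when the input matrix is unknown.

\begin{prop}\label{prop:B}
Let $\dot x=Bu$, where $B\in\R^{n\times n}$ is constant and unknown, with singular values in a known interval $[b_1,b_2]\subset(0,\infty)$. Then Theorem \ref{thm:upper} holds with a feedback independent of $B$, and with $C,\lambda$ depending on $n,\kappa,c'$ and $b_2/b_1$. \QEDB
\end{prop}

\subsection{Optimization with Corrupted Evaluations}
The discrete part of the controller is an optimization method in its own right.

\begin{prop}\label{prop:dfo}
Let $\theta\in(0,1]$. There is a deterministic method that uses only values of $J\in\J_1$ and has the following property for all $N$ and all $\nu\in(0,R]$. If $F$ of its first $N$ evaluations are corrupted arbitrarily and the others are exact, then its next evaluation point is within $\nu$ of $\xs$ whenever
\[
N\ge(2+\theta)F+81\,n\kappa\,\theta^{-2}\log(88\kappa^2R/\nu).
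\]
\QEDB
\end{prop}

For fixed $\theta$, the second term is comparable to the cost of gradient descent with finite differences. The coefficient of $F$ depends on neither $n$ nor $\kappa$.

\section{Analysis and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
We may assume $c'\le2c$. Define $\delta\in(0,1/3]$ by $c'=c(1+\delta)/(1-\delta)$. Whenever several choices are possible below, the controller follows a fixed rule.

\step{Step 1: From readings to samples.}
To take a \emph{sample} at a site $z$, the vehicle moves to $z$ along a segment in time $\delta\eps$ and waits there. The \emph{lead} of $v\in\R$ is the waiting time with a reading within $\gamma$ of $v$, minus the waiting time with a reading farther from $v$. The first of these times is upper semicontinuous in $v$ and vanishes at infinity, so the largest lead is attained. The largest lead is also Lipschitz in time. When it reaches $\eps$, a maximizing $v$ is recorded as the value of the sample.

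The sample is \emph{true} if $|v-J(z)|\le2\gamma$, and \emph{false} otherwise. Each sample takes at least time $\eps$, and the motion during a sample is fixed in advance. Hence any rule that selects the next site from the earlier values defines a controller in the sense of Definition \ref{def:controller}.

The \emph{surplus} of a set of $N$ samples, $F$ of which are false, is
\[
\Sigma:=(1-\delta)N-cF.
\]
It is additive over disjoint sets. The next lemma holds for any $c\ge2$.

\begin{lemma}\label{lem:sample}
\begin{enumerate}[(a)]
\item If $t-D(t)-c'S(t)\ge0$, the samples completed by time $t$ have surplus at least $(t-D(t)-c'S(t))/(2\eps)-1$.
\item If \eqref{eq:AAT} holds with $\eta<1/2$, and $\eps=3T_\circ$, then every sample is true and takes time at most $6T_\circ/(1-2\eta)$. \QEDB
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Consider a wait, finished or not, of length $\ell$, with dropout time $D$ and spoofing time $S$. The lead of $J(z)$ is at least $\ell-D-2S$, so
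\begin{equation}\label{eq:true}
\ell-D-2S\le\eps.
\end{equation}
If the wait ends with a false value $v$, all readings within $\gamma$ of $v$ were spoofed. Therefore
\begin{equation}\label{eq:false}
\ell-D-2S\le-\eps\quad\text{and}\quad S\ge\eps,
\end{equation}
which gives $\ell-D-c'S\le\eps-c'\eps$. Summing over the $N$ completed samples and the current one, and including the travel times,
\[
t-D(t)-c'S(t)\le\eps\big((1+\delta)(N+1)-c'F\big)=\eps(1+\delta)\Big(1+\frac{\Sigma}{1-\delta}\Big).
\]
Since $\delta\le1/3$, this proves (a). Under \eqref{eq:AAT} we have $\ell-D-2S\ge(1-2\eta)\ell-2T_\circ$. For $\eps=3T_\circ$ this excludes \eqref{eq:false}, and \eqref{eq:true} gives $\ell\le5T_\circ/(1-2\eta)$. The travel time is at most $T_\circ$, so (b) follows. \QED

\step{Step 2: From fair rounds to convergence.}
Let $\rho:=1-1/(2\kappa)$ for $\J_1$ and $\rho:=1/2$ for $\J_2$, and set $r_k:=\kappa R\rho^k$. The \emph{claim} with center $p$ and level $k$ is the statement
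\[
|\nabla J(p)|\le\mu r_k\quad\text{for }\J_1,\qquad\qquad|p-\xs|\le r_k\quad\text{for }\J_2.
\]
In both cases a true claim places $\xs$ in its \emph{ball} $p+r_k\B$. The \emph{base claim}, with center $0$ and level $0$, is true.

A \emph{round} starts from a claim with center $p$ and level $k$, and takes samples in $p+8\kappa r_k\B$. If it ends, it returns a \emph{verdict}, which is either the negation of that claim or a claim of level $k+1$. Given $\Lambda\ge1$, the round is \emph{fair} if, whether or not the initial claim is true, the surplus of its samples satisfies
\begin{equation}\label{eq:fair}
\Sigma\le2\Lambda\ \text{ at all times},\qquad\Sigma\le\Lambda\ \text{ at the end},\qquad\Sigma\le-\Lambda\ \text{ at the end if the verdict is false}.
\end{equation}
Steps 3 and 4 provide $\Lambda$ and $\gamma_1>0$, depending only on $n,\kappa,\delta$, and rounds that are fair whenever $\gamma\le\gamma_1\mu r_k^2$. If no level satisfies this inequality, a vehicle that stays at the origin obeys \eqref{eq:main}. Otherwise let $k^*$ be the largest such level, with $k^*=\infty$ and $r_\infty=0$ when $\gamma=0$. Then $r_{k^*}\le2\sqrt{\gamma/(\gamma_1\mu)}$.

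The controller keeps a list of claims, initially the base claim alone, and always runs a round from the last claim on the list. A verdict of level $k^*+1$ is weakened to level $k^*$, which preserves \eqref{eq:fair}. The list is updated as follows.
\begin{itemize}
\item If the verdict negates the last claim, both are discarded.
\item If the verdict is a claim whose ball misses the ball of a listed claim, the verdict and one such claim are discarded.
\item Otherwise the verdict is appended.
\end{itemize}
The base claim is never removed. When a rule calls for its removal, only the verdict is discarded, and that verdict is false. The listed balls therefore intersect pairwise, the levels are nondecreasing, and the $i$th claim after the base has level at least $\min\{i,k^*\}$.

Let $\Sigma_N$ be the surplus of the first $N$ samples. Each discarded pair contains a false verdict, so by \eqref{eq:fair} its two rounds have total surplus at most zero. The same holds for the round behind a verdict discarded alone, or behind a false listed claim. If the list contains $i$ true claims besides the base, it follows that $\Sigma_N\le(i+2)\Lambda$. The last true claim thus has level
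\[
j\ge\min\{[\Sigma_N/\Lambda-2]_+,\,k^*\}.
\]
Its ball contains $\xs$ and meets the last ball on the list, which is no larger. The last center is then within $3r_j$ of $\xs$, and site number $N+1$ is within $11\kappa r_j$ of $\xs$.

Since $\Sigma_{N-1}\ge\Sigma_N-1$, the same estimate holds for site number $N$ with $2$ replaced by $3$, where site number $0$ is the origin. As $\rho\ge1/2$, every point $x$ on the segment between these two sites satisfies
\begin{equation}\label{eq:discrete}
|x-\xs|\le88\kappa^2R\,\rho^{[\Sigma_N]_+/\Lambda}+11\kappa r_{k^*}.
\end{equation}
Lemma \ref{lem:sample}(a) now gives \eqref{eq:main} with $\lambda=\log(1/\rho)/(2\Lambda)$. All sites lie within $11\kappa^2R$ of $\xs$, so the speed is at most $22\kappa^2R/(\delta\eps)$.

\step{Step 3: A fair round for $\J_1$.}
Here $c=2$. Let $m:=\lceil2n/\delta\rceil$, $\Lambda:=m/\delta$ and $\sigma:=1/(6\kappa)$. Choose $z_1,\dots,z_m\in\B$ such that any $n+1$ of them are affinely independent. There is $\Gamma\ge1$ such that any affine function with absolute value at most $1$ at $n+1$ of these points has gradient of norm at most $\Gamma$. Write $r=r_k$ and $s:=\sigma r/(2\kappa\Gamma)$. We require $\gamma\le Ls^2/4$, which defines $\gamma_1$.

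The round repeats sweeps over the sites $p+sz_1,\dots,p+sz_m$. An affine function \emph{fits} a sample if it is within $Ls^2$ of the sample value at that site. The round stops after the first sweep at which some affine function fits at least $\Lambda$ more samples of the round than it fails to fit. Let $g$ be the gradient of this function. If $|g|>(1+\sigma)\mu r$, the verdict is the negation of the initial claim. Otherwise it is the claim with center $p-g/L$ and level $k+1$.

The tangent plane of $J$ at $p$ fits every true sample, because $Ls^2/2+2\gamma\le Ls^2$. Hence $N-2F\le\Lambda+m$ throughout the round, that is, $\Sigma\le\Lambda+m-\delta N$. At the end $N\ge\Lambda$, so the first two inequalities in \eqref{eq:fair} hold.

Suppose next that $|g-\nabla J(p)|\le\sigma\mu r$. We show that the verdict is true. This is clear for a negation. In the other case $|\nabla J(p)|\le(1+2\sigma)\mu r$. The map $x\mapsto x-\nabla J(x)/L$ is $(1-1/\kappa)$-Lipschitz \cite[Sec.~2.1]{Nesterov}. Applied to $p$ and its image, this shows that an exact gradient step multiplies $|\nabla J|$ by at most $1-1/\kappa$. Thus
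\[
|\nabla J(p-g/L)|\le(1-1/\kappa)(1+2\sigma)\mu r+\sigma\mu r\le(1-1/\kappa+3\sigma)\mu r=\mu r_{k+1}.
\]

A false verdict therefore implies $|g-\nabla J(p)|>\sigma\mu r=2L\Gamma s$. If the winning function fitted true samples at $n+1$ distinct sites, it would be within $2Ls^2$ of the tangent plane at those sites, contrary to the choice of $\Gamma$. So it fits at most $F+nN/m\le F+\delta N/2$ samples. The stopping rule gives $\Lambda\le2F+\delta N-N=-\Sigma$, and the round is fair.

Finally, $\Lambda\le3n/\delta^2$, $\log(1/\rho)\ge1/(2\kappa)$ and $\delta\ge(c'-2)/6$. These yield the stated value of $\lambda$.

\step{Step 4: A fair round for $\J_2$.}
For a nonsmooth convex function, a good affine fit need not identify a subgradient. The next lemma, proved in the Appendix, extracts from a table of values a group of entries that does identify one, unless almost all of the group is false.

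\begin{lemma}\label{lem:label}
Let $\Xi\subset\R^n$ be a closed cube, $M_0,\sigma>0$, and $\zeta\in(0,1)$. There exist a finite set $P\subset\operatorname{int}\Xi$, an integer $m\ge1$, a number $\gamma_0\in(0,\sigma]$, and a rule that assigns to each table $f:P\to\R$ a possibly empty family of \emph{labels} $(A,g)$, with $A\subset P$, $|A|=m$ and $g\in\R^n$, such that the following holds. Say that a function $H$ \emph{matches} $f$ at $z$ if $|H(z)-f(z)|\le\gamma_0$. Say that $(A,g)$ is \emph{valid} for $H$ if $H$ matches $f$ at more than $\zeta m$ points of $A$.
\begin{enumerate}[(a)]
\item If a convex $M_0$-Lipschitz function on $\Xi$ matches $f$ at more than $\zeta|P|$ points, then $f$ has a label with $|g|\le M_0$.
\item If $(A,g)$ is valid for a convex function $H$ on $\Xi$, there is $z'\in A$ at which $H$ matches $f$ and every subgradient $g'$ of $H$ satisfies $|g'-g|\le\sigma$. \QEDB
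\end{enumerate}
\end{lemma}

Here $c=n+1$. Replace $J$ by $z\mapsto J(p+r_kz)/(\mu r_k^2)$, rescale the sample values accordingly, and denote the minimizer by $\zs$. The initial claim becomes $|\zs|\le1$. Every subgradient $g'$ of $J$ at a point $z'$ satisfies
\begin{equation}\label{eq:subgrad}
|z'-\zs|\le|g'|,\qquad\ip{g'}{z'-\zs}\ge\frac{|g'|^2}{2\kappa},\qquad|g'|\le2\kappa|z'-\zs|.
\end{equation}
The first inequality follows from strong convexity. For the second, evaluate $J(z')+\ip{g'}{z-z'}\le J(\zs)+\frac\kappa2|z-\zs|^2$ at $z=\zs+g'/\kappa$. The third follows from the second.

Let $\sigma:=1/(300\kappa)$. Cover $7\kappa\B$ by the cubes of diameter $\sigma$ from a lattice that meet it. Call them \emph{cells}, denote their centers by $x_i$, and let cell $0$ contain the origin. By \eqref{eq:subgrad}, $J$ is $20\kappa^2$-Lipschitz on each cell if $|\zs|\le2$. Apply Lemma \ref{lem:label} with $M_0=20\kappa^2$ and $\zeta=\delta/2$, and place a translate of $P$ in each cell. Let $Q$ be the total number of sites, $\Lambda:=4Q/\delta$ and $\gamma_1:=\gamma_0/2$. Then $J$ matches every true sample. In particular, a label that is not valid for $J$ contains at least $(1-\zeta)m$ false samples.

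The round keeps a table with room for one sample per site, and always samples a vacant site. When the table is full, it removes a group of entries by the first applicable rule below. Rules 1--3 turn the group into a \emph{vote} for a set, and the vote is true if that set contains $\zs$.
\begin{enumerate}
\item If some cell has no label, all its entries form a vote for $\{|z|>2\}$.
\item Otherwise choose a label $(A_i,g_i)$ in each cell. If $|g_i|\le1/8$ for some $i$, the entries in $A_i$ form a vote for $x_i+\frac14\B$.
\item If $|g_0|>6\kappa$, the entries in $A_0$ form a vote for $\{|z|>2\}$.
\item Otherwise let $Z_i:=\{z:\ip{g_i}{x_i-z}>\sigma|g_i|\}$, and intersect $Z_0$ with $7\kappa\B$. Each point of $7\kappa\B$ is within $\sigma$ of some $x_i$, so these convex sets have empty intersection. By Helly's theorem, so do at most $n+1$ of them. Discard the entries of the corresponding labels.
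\end{enumerate}

In a false vote, at least a fraction $1-\zeta$ of the samples are false. For rule 1 this is Lemma \ref{lem:label}(a). For rules 2 and 3, a valid label gives a true vote: Lemma \ref{lem:label}(b) and \eqref{eq:subgrad} yield $|\zs-x_i|\le\frac18+2\sigma\le\frac14$ and $|\zs|\ge3-2\sigma>2$, respectively.

In rule 4, a valid label has $\zs\in Z_i$. Indeed, $|g_i|>1/8$ implies $|g_i|/2\le|g'|\le2|g_i|$, and so
\[
\ip{g_i}{x_i-\zs}\ge\frac{|g'|^2}{2\kappa}-\sigma|g'|-\sigma|g_i|\ge|g_i|\Big(\frac1{64\kappa}-3\sigma\Big)>\sigma|g_i|.
\]
For $i=0$ we also have $|\zs|\le6\kappa+2\sigma\le7\kappa$. Hence one of the discarded labels is not valid. The discarded group has at most $(n+1)m$ samples, of which at least $(1-\zeta)m$ are false.

Give each vote a weight equal to $1-\zeta$ times its number of samples. The possible verdicts place $\zs$ in $\{|z|>1\}$ or in a closed ball of radius $1/2$. A vote \emph{supports} a verdict if its set is contained in the set of the verdict. The round stops as soon as, for some verdict, the weight of the supporting votes exceeds that of the other votes by at least $\Lambda$.

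Let $W$ be the weight of the true votes minus that of the false votes. If $|\zs|\le2$, all true votes support $\zs+\frac12\B$. If $|\zs|>2$, they all support $\{|z|>1\}$. Thus $W\le\Lambda+Q$ throughout the round. No true vote supports a false verdict, so such a verdict implies $W\le-\Lambda$.

Now evaluate $(1-\zeta)N-cF$ group by group. The table contributes at most $Q$, and a discarded group at most zero. A true vote contributes at most its weight. A false vote contributes at most minus its weight, since $c\ge2$. Therefore
\[
\Sigma\le Q+W-\delta N/2.
\]
At the end $N\ge\Lambda$, so $\delta N/2\ge2Q$. This gives \eqref{eq:fair} and completes the proof. \QED

\subsection{Proof of Theorem \ref{thm:lower}}
Call $[ih,(i+1)h)$ the $i$th \emph{epoch}. The attacker erases the readings during the initial part, of length $dh$, of each of the first $k$ epochs. After time $kh$ the sensor displays the true cost.

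For $\J_1$, fix a unit vector $w$ and let $J_\pm(x):=\frac\mu2|x\mp Rw|^2$. In the remainder of each epoch, display $J_+$ for half of the time and $J_-$ for the other half. The path on $[0,kh]$ is the same for both costs, the bound on $S$ holds for both, and $x(t)$ is at distance at least $R$ from one of the minimizers. The rest of the proof concerns $\J_2$.

\step{Step 1: A self-similar family of costs.}
Let $\alpha:=1/(4n)$ and $\beta:=\alpha/16=1/(64n)$. For a sequence $\omega=(\omega_0,\omega_1,\dots)$ in $\{0,\dots,n\}$, define $p_0=0$, $b_0=0$ and
\[
p_{i+1}=p_i+\alpha\beta^iv_{\omega_i},\qquad b_{i+1}=b_i-2\alpha^2\beta^{2i},
\]
with limits $p_\infty$ and $b_\infty$. Set
\[
q_{i,j}(x):=b_i+|x-p_i|^2+\beta^i\ip{v_j}{x-p_i},\qquad E_i:=\max_jq_{i,j},\qquad J_\omega:=\sup_{i\ge0}\,\max_{j\ne\omega_i}q_{i,j}.
\]
We claim that
\begin{equation}\label{eq:family}
E_{i+1}\le E_i,\qquad|x-p_\infty|^2\le J_\omega(x)-b_\infty\le(1+32n^2)|x-p_\infty|^2.
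\end{equation}
Write $x=p_i+\beta^iz$ and $v=v_{\omega_i}$. Since $4\alpha|z|\le\Phi(z)\le|z|$ and $\beta\le\alpha$,
\[
\beta^{-2i}(E_{i+1}-E_i)(x)=-\alpha^2-2\alpha\ip vz+\beta\Phi(z-\alpha v)-\Phi(z)\le\alpha(\beta-\alpha)+(\beta-2\alpha)|z|\le0.
\]
The lower bound on $J_\omega$ follows by letting $i\to\infty$ in its definition.

For the upper bound, fix $i$ and $j\neq\omega_i$. Let $\psi(z):=|z|^2+\ip{v_j}z$ and $z_\infty:=\beta^{-i}(p_\infty-p_i)$. Then
\begin{equation}\label{eq:tail}
|z_\infty-\alpha v|\le\frac{\alpha\beta}{1-\beta}\le\frac{\alpha^2}8.
\end{equation}
Both points lie in $\frac12\B$, where $|\nabla\psi|\le2$. As $\psi(\alpha v)=-3\alpha^2$, we get $\psi(z_\infty)\le-\frac{11}4\alpha^2$. Also $\beta^{-2i}(b_i-b_\infty)=2\alpha^2/(1-\beta^2)\le\frac94\alpha^2$. Hence
\[
\beta^{-2i}(q_{i,j}(x)-b_\infty)\le-\frac{\alpha^2}2+2|z-z_\infty|+|z-z_\infty|^2\le\Big(1+\frac2{\alpha^2}\Big)|z-z_\infty|^2,
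\]
which proves \eqref{eq:family}.

The function $J_\omega$ is $2$-strongly convex, and by \eqref{eq:family} its minimizer is $p_\infty\in\frac12\B$. Thus $\frac12\mu R^2J_\omega(x/R)$ belongs to $\J_2$, and we may normalize $\mu=2$ and $R=1$. If two sequences first differ at index $k$, then by \eqref{eq:tail} their minimizers are at distance at least $\beta^k(\sqrt2\,\alpha-\alpha^2/4)\ge\alpha\beta^k$.

\step{Step 2: The attack.}
Suppose that $\omega_0,\dots,\omega_{i-1}$ have been chosen. In the remainder of epoch $i$, display the field
\[
Y_i:=\max\Big\{E_i,\ \max_{l<i}\,\max_{j\ne\omega_l}q_{l,j}\Big\},
\]
which depends only on these choices. By Definition \ref{def:controller}, this determines the path during the epoch. Choose $\omega_i$ so that, after the dropout, the path spends at most time $(1-d)h/(n+1)$ in $p_i+K_{\omega_i}$.

For every continuation of the sequence, $J_\omega\le Y_i$ by the first part of \eqref{eq:family}. Outside $p_i+K_{\omega_i}$ we have $E_i=\max_{j\ne\omega_i}q_{i,j}$, so $J_\omega=Y_i$ there. The bound on $S$ follows.

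After $k$ epochs, take two continuations with different $\omega_k$. They produce the same path on $[0,kh]$, and one of their minimizers is at distance at least $\alpha\beta^k/2\ge\beta^{k+1}$ from $x(t)$.

For the last assertion of the theorem, take $k=1$, $d=0$ and $t=h\to\infty$. Then $t-c'S(t)\ge(1-c'/c)h\to\infty$, while the error stays at least $R(64n)^{-2}$. \QED

\subsection{Proof of Theorem \ref{thm:regimes}}
With $d=0$, the runs of Theorem \ref{thm:lower} satisfy
\begin{equation}\label{eq:window}
S(t_1,t_2)\le(\ell+2h)/c,
\end{equation}
where $\ell$ is the length of $[t_1,t_2]\cap[0,kh]$.

(a) For $T>T_c$, choose $c'>c$ with $c'\eta<1$ and $c'T_\circ/(1-c'\eta)\le T$. Then $t-D(t)-c'S(t)\ge(1-c'\eta)(t-T)$, and Theorem \ref{thm:upper} applies. For $T<T_c$ we have $(1/c-\eta)T<T_\circ$. Take $h=T/k$, with $k$ so large that $(1/c-\eta)T+2h/c\le T_\circ$. By \eqref{eq:window}, the run given by Theorem \ref{thm:lower} is admissible. We may take $\nu=R(64n)^{-k-1}$.

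(b) Use the controller of Theorem \ref{thm:upper} with $\delta=1/3$ and $\eps=3T_\circ$. By Lemma \ref{lem:sample}(b), at time $t$ we have $F=0$ and $N\ge(1-2\eta)t/(6T_\circ)-1$. The upper bound follows from \eqref{eq:discrete}. For the lower bound, apply Theorem \ref{thm:lower} with $h=T_\circ$ and $k=1+\lfloor t/T_\circ\rfloor$. The run is admissible by \eqref{eq:window}.

(c) Alternate between $J_+$ and $J_-$ forever, with $h=T_\circ$ and $d=0$. Both runs are admissible by \eqref{eq:window} with $c=2$, and they share one path. At every time this path is at distance at least $R$ from one of the two minimizers. Both costs lie in $\J_1\subset\J_2$. \QED

\subsection{Proof of Theorem \ref{thm:general}}

\step{Step 1: The lower bounds.}
For (a), consider the costs
\[
Y(x)=\tfrac\mu2|x|^2+\mu R_0\Phi(x),\qquad J_i(x)=\tfrac\mu2|x|^2+\mu R_0\max_{j\ne i}\ip{v_j}x.
\]
They lie in $\J_3$, and their minimizers are $0$ and $R_0v_i/n$. Display $Y$ until time $(n+1)T/(n+2)$. Some cone $K_i$ has then been visited for at most time $T/(n+2)$. Display $J_i$ for the remaining time. Whether the cost is $Y$ or $J_i$, we have $S(T)\le T/(n+2)$. In one of the two cases the final error is at least $R_0/(2n)$.

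For (b), the function $J_\omega(x)-|x|^2$ is a supremum of affine functions with slopes $|\beta^iv_j-2p_i|\le2$. Hence $\frac12\mu R_0^2J_\omega(x/R_0)\in\J_3$. The attack in the proof of Theorem \ref{thm:lower}, with $d=0$, $h=T_\circ$ and $k=1+\lfloor t/T_\circ\rfloor$, gives the stated bound.

\step{Step 2: Certificates.}
Let $\mathcal H$ be the set of functions $H$ on $X$ for which $H(x)-\frac\mu2|x|^2$ is convex and $M$-Lipschitz. They are $M_0$-Lipschitz with $M_0:=M+\mu R\sqrt n$. Write $x_H$ for the minimizer of $H$ over $X$. Below, the constants in $O(\cdot)$ depend only on $n,\mu,M,R$.

Given $\delta\in(0,1/3]$ and $\sigma>0$, divide $X$ into equal cubic cells of diameter at most $\sigma$, with centers $x_i$. Apply Lemma \ref{lem:label} with $\zeta=\delta$, and let $Q$ be the total number of sites. Assume $8\gamma\le\gamma_0$.

Suppose that every cell of a full table has a label $(A_i,g_i)$ with $|g_i|\le M_0$. The convex sets
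\[
\{z\in X:\ip{g_i}{z-x_i}<-M_0\sigma\}
\]
have empty intersection. By Helly's theorem, so do those indexed by some set $I$ with $|I|\le n+1$. We call these labels, together with their entries, a \emph{certificate}. It is valid for $H$ if all its labels are.

Let the certificate be valid for $H\in\mathcal H$. Choose $i\in I$ with $\ip{g_i}{x_H-x_i}\ge-M_0\sigma$. With $z'$ and $g'$ as in Lemma \ref{lem:label}(b), we have $H(x_H)\ge H(z')+\ip{g'}{x_H-z'}\ge H(x_i)-O(\sigma)$. Thus
\begin{equation}\label{eq:cert}
\min_{i\in I}H(x_i)\le H(x_H)+O(\sigma).
\end{equation}
If the certificate is also valid for $H_0\in\mathcal H$, and $H_0$ matches all its entries, then $|H(x_i)-H_0(x_i)|=O(\sigma)$ for all $i\in I$. The center that minimizes $H_0(x_i)$ over $I$ is then $O(\sigma)$-optimal for $H$. By strong convexity it lies within $O(\sqrt\sigma)$ of $x_H$. For small $\sigma$ we obtain:
\begin{quote}
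$(*)$ If some function in $\mathcal H$ matches all entries of a certificate, then any two functions in $\mathcal H$ for which the certificate is valid have minimizers within $\nu$ of each other.
\end{quote}

\step{Step 3: The upper bound in (a).}
Let $c=n+2$, and choose $\delta$ and $T'<T$ with $T'>c'\eta T$, where $c'=c(1+\delta)/(1-\delta)$. The controller keeps a table and an archive of certificates, and always samples a site that is vacant in the table. If the value differs by more than $4\gamma$ from an archived entry at that site that has not been struck, it \emph{strikes} one such entry and discards the sample. Otherwise it enters the sample in the table. Entries reach the archive only by leaving the table, so each table entry is within $4\gamma$ of all unstruck archived entries at its site.

When the table $f$ is full, put $\tilde f(z):=f(z)-\frac\mu2|z|^2$. For each site $z$, consider the convex sets
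\[
\{g\in M\B:\ip g{w-z}\le\tilde f(w)-\tilde f(z)+4\gamma\},\qquad w\text{ a site}.
\]
There are two cases.

If these sets have empty intersection for some $z$, then so do at most $n+1$ of them. Discard the entries at $z$ and at the corresponding sites $w$. These are at most $n+2$ entries. They cannot all be true, since a subgradient of $J-\frac\mu2|\cdot|^2$ at $z$ would then lie in the intersection. The group therefore has surplus at most zero.

Otherwise choose $g_z$ in the intersection for each $z$. The \emph{model}
\[
H_0(x):=\tfrac\mu2|x|^2+\max_z\big(\tilde f(z)+\ip{g_z}{x-z}\big)
\]
belongs to $\mathcal H$ and is within $4\gamma$ of $f$ at every site. By Lemma \ref{lem:label}(a) the table contains a certificate. Move its entries to the archive. At time $T'$ the vehicle leaves for the minimizer of the most recent model, if there is one, and arrives by time $T$.

Consider an archived certificate with $s$ struck entries, together with the $s$ samples that struck them. This group has $N\le(n+1)m+s$ samples. Each strike involves a false sample, so $F\ge s$. If $s\ge(1-\delta)m$, or if the certificate is not valid for $J$, then also $F\ge(1-\delta)m$. In these cases
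\[
(n+2)F\ge(n+1)(1-\delta)m+s\ge(1-\delta)N,
\]
so the surplus of the group is at most zero.

For small $\eps$, Lemma \ref{lem:sample}(a) shows that the total surplus at time $T'$ exceeds $Q$, which bounds the contribution of the table. Hence some archived certificate is valid for $J$ and has fewer than $(1-\delta)m$ struck entries. The most recent model is within $8\gamma\le\gamma_0$ of all unstruck entries, so this certificate is valid for that model too. By $(*)$, $|x(T)-\xs|\le\nu$.

\step{Step 4: The upper bound in (b).}
Let $c=n+1$, choose $\delta$ with $c'\eta<1$, and set $T_1:=(1+c')T_\circ/(1-c'\eta)$. Until time $T_1$, sample vacant sites of a table, without an archive. When the table is full and some cell has no label with $|g|\le M_0$, discard the entries of that cell. Otherwise remove a certificate and record the centers of its cells, with multiplicity.

By Lemma \ref{lem:label}(a), a discarded cell has surplus at most zero. So does a certificate that is not valid for $J$, since at least $(1-\delta)m$ of its at most $(n+1)m$ samples are false. As $T_1-D(T_1)-c'S(T_1)\ge T_\circ$, the total surplus is at least $T_\circ/(2\eps)-1$. For small $\eps$, it follows that at least
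\[
N_0:=\frac{T_\circ}{4(n+1)m\eps}
\]
certificates are valid for $J$. By \eqref{eq:cert} and strong convexity, each of them records a point within $\nu_1=O(\sqrt\sigma)$ of $\xs$. At most $T_1/(m\eps)$ points are recorded in all.

Call a closed ball of radius $\nu_1$ centered in $X$ \emph{heavy} if it contains at least $N_0$ recorded points. A maximal family of disjoint heavy balls has at most $4(n+1)T_1/T_\circ$ members. The ball centered at $\xs$ is heavy, so one member has its center within $2\nu_1$ of $\xs$.

Sample each of these centers once, with $\eps$ replaced by $3T_\circ$, and then move to the center with the smallest value. By Lemma \ref{lem:sample}(b), these samples are true and the total time is bounded in terms of $n,\eta,T_\circ$. The final point has cost at most $J(\xs)+2M_0\nu_1+4\gamma$. For small $\sigma$ it is therefore within $\nu$ of $\xs$. \QED

\subsection{Proofs of Propositions \ref{prop:unicycle}--\ref{prop:dfo}}

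\noindent\textbf{Proof of Proposition \ref{prop:unicycle}:} The class $\J_1$ is invariant under rotations. We may therefore work in the frame of the initial heading, where $e(t)$ is known. Over one revolution, $\int ee^\top dt=(\pi/\Omega)I$. Hence the input $u=(\Omega/\pi)\ip{\Delta}{e}$ displaces the vehicle by $\Delta$ in time $2\pi/\Omega$, along a path of length at most $2|\Delta|$. The input $u=0$ holds it in place. Use these maneuvers in the proof of Theorem \ref{thm:upper}, with $\delta\eps=2\pi/\Omega$. The bound \eqref{eq:discrete} increases by at most a factor of $5$. For $\eta<1/2$, choose $c'>2$ with $c'\eta<1$. The converse is Theorem \ref{thm:regimes}(c). \QED

\medskip\noindent\textbf{Proof of Proposition \ref{prop:B}:} The variable $\xi=\int_0^tu\,ds$ is known, and $x=B\xi$. The cost $\xi\mapsto J(B\xi)$ belongs to the same class as $J$, with constants $\mu b_1^2$, $Lb_2^2$ and $R/b_1$. Apply Theorem \ref{thm:upper} to $\xi$. \QED

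\medskip\noindent\textbf{Proof of Proposition \ref{prop:dfo}:} Use Steps 2 and 3 of the proof of Theorem \ref{thm:upper}, with evaluations as samples, $\gamma=0$ and $\delta=\theta/(2+\theta)$. Then $\Sigma_N=(1-\delta)(N-(2+\theta)F)$, $1-\delta\ge2/3$ and $\Lambda\le27n/\theta^2$. The result follows from \eqref{eq:discrete} and $\log(1/\rho)\ge1/(2\kappa)$. \QED

\section{Conclusions}\label{sec:concl}
For strongly convex source seeking by a vehicle that can stop and track its displacement, the damage that spoofing must cause is governed by the regularity of the cost. Smooth costs allow arbitrarily fast convergence, after an explicit delay, at every duty cycle below one half. With kinks, the corresponding threshold can fall to $1/(n+1)$, and the threshold under a deadline to $1/(n+2)$. We have not determined the price for $\J_2$ at small condition numbers, or the effect of a dwell-time constraint on the attacker. Randomized controllers, moving sources, and errors in the vehicle's knowledge of its displacement are also not covered. It remains open whether the nonsmooth thresholds can be reached with constants polynomial in the dimension.

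\appendix
\section{Proof of Auxiliary Lemma \ref{lem:label}}

Use coordinates along the edges of $\Xi$, with unit vectors $e_1,\dots,e_n$, and let $\tau:=\sigma/(4\sqrt n)$. Divide $\Xi$ into $k^n$ equal open cubes, called \emph{blocks}. A block is \emph{bad} for a convex function if two of its subgradients at points of the block differ by more than $\tau$.

We first show that, for some $k$, every convex $M_0$-Lipschitz function has at most a fraction $\zeta/2$ of bad blocks. Otherwise choose a counterexample $H_k$ for each $k$. After subtracting constants and passing to a subsequence, $H_k$ converges uniformly to a convex function $H$. Almost every $x\in\Xi$ is a point of differentiability of $H$ \cite[Thm.~25.5]{Rock} and lies in a block for every $k$. Fix such an $x$. If $x_k\to x$ and $g_k$ is a subgradient of $H_k$ at $x_k$, then $|g_k|\le M_0$ for large $k$. Every cluster point of $g_k$ is a subgradient of $H$ at $x$, so $g_k\to\nabla H(x)$. Thus the block containing $x$ is not bad for large $k$. By dominated convergence, the fraction of bad blocks tends to zero, a contradiction.

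Fix such a $k$, and set $q:=\lceil4n/\zeta^2\rceil$ and $m:=\lceil\zeta q^n/2\rceil$. Divide each block into $q^n$ equal cubes of side $\ell$. Let $P$ be the set of their centers, and let $\gamma_0:=\min\{\sigma,\tau\ell/2\}$. Declare $(A,g)$ a label of $f$ if $A$ consists of $m$ points of $P$ in a single block and
\[
\Big|\frac{f(z+se_i)-f(z)}s-\ip g{e_i}\Big|\le2\tau\qquad\text{whenever }z,\,z+se_i\in A,\ s\ne0,\ 1\le i\le n.
\]
If a function matches $f$ at two such points, its difference quotient is within $2\gamma_0/\ell\le\tau$ of that of $f$.

(a) The bad blocks contain at most $\zeta|P|/2$ points of $P$. Hence some other block contains more than $\zeta q^n/2$ matching points. Let $A$ consist of $m$ of them, and let $g$ be a subgradient of the function at a point of this block, so that $|g|\le M_0$. By convexity, a difference quotient in the direction $e_i$ lies between the $i$th components of subgradients at its two endpoints. It is therefore within $\tau$ of $\ip g{e_i}$, and $(A,g)$ is a label.

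(b) The set $A'\subset A$ of matching points has more than $\zeta m\ge2nq^{n-1}$ elements. The points of $P$ in its block lie on $nq^{n-1}$ coordinate lines, and on each line at most two points of $A'$ are first or last. So some $z'\in A'$ has points of $A'$ on both sides of it in every coordinate direction. For any subgradient $g'$ of $H$ at $z'$, the component $\ip{g'}{e_i}$ lies between the corresponding backward and forward difference quotients. Both are within $3\tau$ of $\ip g{e_i}$. Hence $|g'-g|\le3\tau\sqrt n\le\sigma$. \QED

\end{document}
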